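# The Breakpoints of the Entropic Optimality Front Determine the MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameter of the Entropic Risk Measure varies, the optimal policy of a Markov Decision Process (MDP) changes at values called breakpoints. We ask what these numbers reveal about the MDP. We prove that among generic stationary MDPs that are not myopic, the set of breakpoints alone determines the number of states. It also determines, up to relabeling and an additive constant, the transitions and rewards of every state-action pair that remains in use at long horizons. If the optimal actions are observed as well, a finite horizon suffices and the identification is locally Lipschitz. The proof combines the Ax–Schanuel theorem with a rigidity property of the equation that defines a breakpoint.

## 1 Introduction

The best way to act in an MDP depends on how much risk the agent accepts. The Entropic Risk Measure (EntRM) describes this attitude by a single parameter $\beta$ and can be optimized by dynamic programming [6]. Marthe, Bounan, Garivier and Vernade [12] proposed to solve the problem for all $\beta$ at once. The resulting *optimality front* is piecewise constant, and their algorithm locates the *breakpoints* where it changes.

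We study the reverse direction, from the front to the MDP. Optimal behavior usually says little about the model that produced it. Known positive results recover the rewards when the transitions are given, or the transitions when the objectives are given. The optimality front comes with neither, and it contains no values, action probabilities or trajectories.

We show that it nevertheless identifies both. One can even discard the states, actions and time steps, and keep only the breakpoints as a subset of the real line. In the language of Kac's question about drums [7], one can hear the shape of a generic MDP (Sec. 3). The reason is arithmetic. Generic breakpoints are algebraically independent, so two models cannot share many of them by accident, and they must then share an entire equation. One such equation already contains a full transition matrix (Sec. 4).

## 2 Risk-Sensitive Planning and Its Inverse Problem

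### 2.1 The optimality front of a stationary MDP

An MDP $\mathcal M=(\mathcal X,\mathcal A,p,r)$ has $n=|\mathcal X|\ge2$ states, finitely many actions, stationary transitions and stationary deterministic rewards. **Throughout, all transition probabilities are positive.** There are $d=n^2|\mathcal A|$ free parameters. A *pair* is an element $\omega=(x,a)$ of $\mathcal X\times\mathcal A$, with reward $r_\omega$. Primes refer to a second MDP $\mathcal M'$.

We index time by the number $k$ of remaining steps, called the *level*. For $\beta<0$, the criterion $\mathrm{EntRM}_\beta[R]=\frac1\beta\log\mathbb E[e^{\beta R}]$ is maximized by the recursion $V_{0,\beta}=0$,
$$
Q_{k,\beta}(x,a)=r_{xa}+\frac1\beta\log\sum_y p(y|x,a)\,e^{\beta V_{k-1,\beta}(y)},\qquad V_{k,\beta}(x)=\max_a Q_{k,\beta}(x,a).
$$
At $\beta=0$ we use the expectation. A pair is *optimal* at $(k,\beta)$ if it attains the maximum.

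**Definition 2.1.** The optimality front $\Gamma_H$ lists the optimal pairs for all $k\le H$ and $\beta<0$. A breakpoint of level $k$ is a value of $\beta$ at which the set of pairs optimal at level $k$ is not locally constant. We write $\mathcal B_H$ for the set of breakpoints of level at most $H$, and $\mathcal B=\bigcup_H\mathcal B_H$.

The sets $\mathcal B_H$ are finite and nested [12, Props. 4.2 and 4.6]. A longer horizon can thus add data, but it adds no unknowns.

### 2.2 Identifiability and its limitations in MDPs

**Rewards.** A deterministic optimal policy only confines the reward to a polyhedron [13], and randomized choice leaves a substantial ambiguity too [11]. For entropy-regularized agents, the reward can be identified from several discount factors or environments [3, 15]. It can also be identified from a finite horizon when it is stationary [3, 8]. These last results are the closest to ours, and we use stationarity for the same reason. All of them require known transitions and action probabilities.

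**Transitions.** Richens et al. [14] extract the transitions from an agent's choices among known sequential goals. Batra [2] studies when optimal actions for known families of rewards identify the kernel. In both works the state space and the objectives are given.

**Risk attitudes.** Lazzati and Metelli [10] infer the agent's utility in a given MDP. Our setting is the opposite one, since the utilities are known and the MDP is not:

*Can the rewards and the transitions both be recovered from the levels of risk aversion at which an optimal agent changes its decisions?*

## 3 Identifying an MDP from its optimality front

**What can be identified.** Renaming states or actions does not change $\mathcal B$, and neither does adding a constant to all rewards. We therefore call two sets of pairs *isomorphic* if a bijection of the states, with a compatible bijection of the pairs, preserves the transition probabilities and shifts all rewards by one constant.

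A pair that is never optimal cannot be identified, since its reward can be lowered freely. This motivates the following definition.

**Definition 3.1.** A pair is *persistent* if, for infinitely many levels $k$, it is optimal at $(k,\beta)$ for some $\beta<0$. The *core* $\mathcal P$ is the set of persistent pairs. The MDP is *myopic* if its core contains only greedy pairs, meaning those that maximize the immediate reward in their state.

**Generic MDPs.** In each dimension we exclude a Lebesgue-null set of parameters, specified in Appendix A, and call the remaining MDPs *generic*. An MDP drawn from any density is generic with probability one.

**Proposition 3.2.** For a generic MDP, $\mathcal B$ is infinite if and only if the MDP is not myopic. If the greedy policy does not maximize the expected average reward, then $|\mathcal B_H|\ge H-O(1)$.

Our main result uses nothing but the set $\mathcal B$. Call *cell* a set of $n+1$ pairs with two actions in one state and one action in every other state.

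**Theorem 3.3.** Let $\mathcal M$ and $\mathcal M'$ be generic MDPs, of possibly different sizes.

1. If they have infinitely many breakpoints in common, then they have the same number of states and contain isomorphic cells.
2. If $\mathcal M$ is not myopic, and $\mathcal B$ and $\mathcal B'$ differ by a finite set, then their cores are isomorphic.

### 3.1 Identification at a finite horizon

When the optimal actions are observed, finitely many breakpoints suffice and the competing model need not be generic. Fix $\ell=18$, a constant that comes from counting terms in Appendix C. A breakpoint of level $k>\ell$ is *settled on* a cell $S$ if the pairs optimal there at levels $k-\ell,\dots,k$ together form $S$. This can be read off the front.

**Theorem 3.4.** Let $\mathcal M$ be generic, and let $\mathcal M'$ be any MDP on the same states and actions with $\Gamma'_H=\Gamma_H$.

1. If breakpoints of $2n^2|\mathcal A|+1$ different levels $k\le H$ are settled on a cell $S$, then the restrictions of $\mathcal M$ and $\mathcal M'$ to $S$ are isomorphic.
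2. If $\mathcal M$ is not myopic and $H\ge H_0(\mathcal M)$, then their restrictions to the core of $\mathcal M$ are isomorphic.

A cell has $n^2+n-1$ free parameters modulo the additive constant, so for a fixed number of actions the count is proportional to the number of unknowns. It recalls Sontag's theorem that $2d+1$ generic experiments identify $d$ parameters [16]. That theorem does not apply here, because the model itself chooses where the breakpoints lie.

Breakpoints are computed only to a finite precision, so stability also matters.

**Corollary 3.5.** Let $\mathcal M$ be generic and not myopic. Finitely many of its breakpoints $\beta_j$ extend analytically to breakpoints $\beta'_j$ of all nearby MDPs $\mathcal M'$, and for a constant $K$ depending on $\mathcal M$,
$$
\max_{\omega\in\mathcal P}\|p'(\cdot|\omega)-p(\cdot|\omega)\|_1+\min_{c\in\mathbb R}\max_{\omega\in\mathcal P}|r'_\omega-r_\omega-c|\;\le\;K\max_j|\beta'_j-\beta_j|.
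$$

## 4 Structural Insights into Breakpoints

We now state the four results behind these theorems. All proofs are in the appendix.

### 4.1 Arithmetic analysis

At a breakpoint, two policies have the same EntRM [12, Prop. 4.5]. We describe such a comparison by a *tie* $\tau=(x,a,b,\sigma_1,\dots,\sigma_{k-1})$, with $a\neq b$ and $k\ge2$. Both policies start in $x$, one with $a$ and the other with $b$, and both then follow the decision rules $\sigma_1,\dots,\sigma_{k-1}$. The *head* of $\tau$ is $(k,x,\{a,b\})$.

Introduce one variable $z_\omega$ per pair, the row vectors $\mu_\omega=z_\omega\,p(\cdot|\omega)$, and the matrices $M_\sigma$ with rows $\mu_{y,\sigma(y)}$. Set
$$
f_\tau(p,z)=(\mu_{xa}-\mu_{xb})\,M_{\sigma_1}\cdots M_{\sigma_{k-1}}\mathbf 1,\qquad F_\tau(\beta)=f_\tau(p,e^{\beta r}).
$$
Then $F_\tau$ is the difference of the moment-generating functions of the two returns. It belongs to the ring of exponential polynomials $\sum_v c_ve^{v\beta}$ with real coefficients and exponents, whose units are the single terms. Divisibility refers to this ring.

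**Proposition 4.1.** Let $\mathcal M$ be generic. For every tie $\tau$ and integer $N\ne0$, the Laurent polynomial $\zeta\mapsto f_\tau(p,\zeta^N)$ is irreducible over $\mathbb C$.

**Theorem 4.2.** Let $\mathcal M$ be generic. Every nonzero real root of $F_\tau$ is simple. If $\beta_1,\dots,\beta_J$ are nonzero real roots for ties with distinct heads, then they are algebraically independent over the field generated by the parameters of $\mathcal M$.

In particular, ties with distinct heads share no nonzero real root. Each breakpoint therefore changes one action, in one state, at one level. It determines its tie, whose rules are the optimal ones at the lower levels. This uniqueness was proved in [12, Prop. 4.4] for rewards drawn independently at each time step, and Theorem 4.2 extends it to stationary MDPs.

**Proposition 4.3.** Let $\mathcal M$ be generic, and let $\mathcal M'$ be any MDP, with $d'$ free parameters. For $j=1,\dots,2d'+1$, suppose that $F_{\tau_j}(\beta_j)=F'_{\tau'_j}(\beta_j)=0$, where $\beta_j\neq0$ and the $\tau_j$ have distinct heads. Then $F_{\tau_j}$ divides $F'_{\tau'_j}$ for some $j$.

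D'Aquino, Macintyre and Terzo [4] used Schanuel's conjecture to pass from common roots to a common factor. We follow this idea, and genericity lets us replace the conjecture by theorems of Ax [1] and Kirby [9].

### 4.2 Recovering a cell from one tie

A tie of level $k>\ell$ is *settled on* a cell $S$ if $S$ contains $(x,a)$, $(x,b)$ and the pairs used by $\sigma_1,\dots,\sigma_\ell$. The later rules are arbitrary.

**Proposition 4.4.** Let $\mathcal M$ be generic, and let $\mathcal M'$ have $n'\le n$ states. Let $\tau,\tau'$ be settled on cells $S,S'$, and assume that the rewards on $S'$ are affinely independent over $\mathbb Q$. If $F_\tau$ divides $F'_{\tau'}$, then $n'=n$ and $S'$ is isomorphic to $S$.

Divisibility lets us vary the $z_\omega$ independently, although the agent varies only $\beta$. We let one state dominate and a second come next. The tie equation then reduces to a rational function that encodes the corresponding $2\times2$ block of the transition matrix, and the Perron–Frobenius theorem assembles the blocks.

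## 5 An Example

Take $\mathcal X=\{0,1\}$ and two actions. Action $a$ pays $x/2+0.1$ and leads to state $1$ with probability $0.1$. Action $b$ pays $x/2$ and leads there with probability $0.9$.

Here $V_{k,\beta}(1)-V_{k,\beta}(0)=1/2$ for all $k\ge1$. With $z=e^{\beta/10}$, the two actions are tied exactly when
$$z^6-9z^5+9z-1=0,$$
in both states and at every level $k\ge2$. This equation has one root in $(0,1)$, so $\mathcal B$ is a single point. The MDP is not identifiable, because a small change in the probability $0.9$ can be offset by a change in the bonus $0.1$. Some genericity assumption is therefore necessary.

In all nearby MDPs, $a$ is optimal for very negative $\beta$, and $b$ is optimal at large levels for $\beta$ near $0$. The core is then the whole MDP. Under almost every small perturbation, the single breakpoint splits into infinitely many, and these identify all seven parameters other than the additive constant.

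## 6 Limitations and Discussions

**Setting.** We assume full support and generic real parameters, which excludes grid worlds with integer rewards. Theorem 3.3 also requires the competing model to be generic. We make no claim about pairs that are optimal at only finitely many levels.

**Computation.** These are identifiability results, and we give no efficient reconstruction algorithm. The horizon $H_0$ and the constant $K$ depend on the instance, and we expect the inversion to be badly conditioned in large MDPs.

**Units.** EntRM is not positively homogeneous, which is a drawback for planning [12] but reveals the scale of the rewards here. If $\beta$ is known only up to a common positive factor, Theorem 3.4 still identifies the transitions, and it identifies the rewards up to a positive affine map.

## 7 Conclusion

The optimality front was introduced as a small set of candidate policies. We showed that, for a generic MDP that is not myopic, its breakpoints also encode the entire part of the model that optimal agents keep using. Sparse MDPs and quantitative reconstruction remain open.

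## A Generic MDPs

Let $\theta\in\mathbb R^d$ list the rewards and all but one entry of each transition row. An MDP is generic if it satisfies conditions (G1)–(G3) below.

### A.1 Transcendence

Write $\operatorname{td}$ for transcendence degree and $\operatorname{ldim}(Y/C)$ for $\mathbb Q$-linear dimension modulo $C$. For $B\subset\mathbb R$, the closure $\operatorname{ecl}(B)$ consists of the coordinates of nonsingular real solutions of square systems built from the ring operations, $\exp$ and constants in $B$. It is a field closed under $\exp$, and it is countable when $B$ is finite. Put $C=\operatorname{ecl}(\emptyset)$.

Building on [1], Kirby [9, Theorems 1.1 and 1.2] proves that $\operatorname{ecl}$ is a pregeometry and that every finite real tuple $\bar y$ satisfies
$$\operatorname{td}(\bar y,e^{\bar y}/C)\ge\operatorname{ldim}(\bar y/C)+\dim_{\rm ecl}(\bar y).$$

**(G1)** The coordinates of $\theta$ are $\operatorname{ecl}$-independent.

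The set where $\theta_i\in\operatorname{ecl}(\theta_1,\dots,\theta_{i-1})$ is $\sigma$-compact and has countable sections. Hence (G1) holds almost everywhere by Fubini's theorem. It implies that $\theta$ is algebraically independent over $C$. In particular, all entries of $p$ are distinct, as are all rewards.

Let $\mathbb K=C(\theta)$. For every finite-dimensional $\mathbb Q$-subspace $Y\subset\mathbb R$,
$$\operatorname{td}(Y,e^Y/\mathbb K)\ge\operatorname{ldim}(Y/C).\tag{1}$$
To see this, apply Kirby's inequality to $\theta$ together with a basis of $Y$. Its left side is at most $d+\operatorname{td}(Y,e^Y/\mathbb K)+\operatorname{ldim}(\theta/(Y+C))$. Its right side is at least $d+\operatorname{ldim}(Y/C)+\operatorname{ldim}(\theta/(Y+C))$.

### A.2 Long horizons

We use a standard span contraction (compare [5]), keeping track of uniformity in $\beta$. Let $\eta=\min p$ and $\mathcal E_\omega(\phi)=\frac1\beta\log\sum_yp(y|\omega)e^{\beta\phi(y)}$.

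The gradients $\nabla\mathcal E_\omega(\phi)$ are probability vectors, and $\nabla\mathcal E_\omega\ge\eta^2\nabla\mathcal E_{\tilde\omega}$ for any two pairs. Integrating along a segment shows that $\mathcal E_\omega-\mathcal E_{\tilde\omega}$ is $(1-\eta^2)$-Lipschitz for the span seminorm. The Bellman operator therefore contracts this seminorm by the factor $1-\eta^2$, for every $\beta\le0$.

It follows that the gaps $V_{k,\beta}(x)-Q_{k,\beta}(x,a)$ converge, uniformly in $\beta$, to a continuous limit
$$A_\beta(x,a)=\gamma_\beta+\phi_\beta(x)-r_{xa}-\mathcal E_{xa}(\phi_\beta).$$
Here $\gamma_\beta$ is the optimal gain, and $\phi_\beta$ is normalized to vanish at one state.

**(G2)** For every $\beta\le0$, $A_\beta$ vanishes on at most $n+1$ pairs.

Fix $p$. If $A_\beta$ vanishes on $n+2$ given pairs, their rewards lie in the image of a smooth map of $(\beta,\gamma,\phi)\in\mathbb R^{n+1}$. This image is null in $\mathbb R^{n+2}$, so (G2) holds almost everywhere.

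**Lemma A.1.** Under (G1) and (G2), there are $\beta_-<0$ and $k_0$ with the following properties. For $\beta\le\beta_-$, only greedy pairs are optimal. For each $\beta<0$, at most $n+1$ pairs are optimal at some level $k\ge k_0$.

*Proof.* The first claim follows from $|\mathcal E_\omega-\mathcal E_{\tilde\omega}|\le\log(1/\eta)/|\beta|$. If the second failed, there would be $n+2$ fixed pairs and a sequence $\beta_i\in[\beta_-,0)$ such that each of these pairs is optimal at $\beta_i$ at a level at least $i$. By uniform convergence, a limit point of the sequence would violate (G2). ∎

### A.3 Rank

The last condition is used only for Corollary 3.5.

**(G3)** For every finite list of ties, each with a simple root at $\theta$, the analytic map sending the parameters to these roots has constant rank near $\theta$.

There are countably many such analytic branches on balls with rational center and radius. Each has maximal rank outside a closed null set, so (G3) holds almost everywhere.

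## B Proofs for Section 4.1

Let $\Lambda$ be the $\mathbb Q$-span of the rewards, of dimension $m=n|\mathcal A|$. Consider finitely many exponential polynomials with exponents in a finite-dimensional space $\Lambda'\supseteq\Lambda$. Complete the rewards to a basis $(v_i)$ of $\Lambda'$. For a suitable $N$, these functions are Laurent polynomials in $\zeta_i=e^{\beta v_i/N}$, and $F_\tau$ becomes $f_\tau(p,\zeta^N)$. We use this identification freely.

Let $D(F)$ be the $\mathbb Q$-span of the differences of the exponents of $F\ne0$. Since Newton polytopes add, $D(FG)=D(F)+D(G)$. For generic $\mathcal M$,
$$D(F_\tau)=\operatorname{span}_{\mathbb Q}\big\{r_{xa}-r_{xb},\ \ r_{y,\sigma_i(y)}-r_{w,\sigma_i(w)}\ :\ i<k,\ y,w\in\mathcal X\big\}.\tag{2}$$
The inclusion $\subseteq$ holds in every MDP. For the converse, specialize $p$ to uniform rows, which gives $f_\tau=(z_{xa}-z_{xb})\prod_i\frac1n\sum_yz_{y,\sigma_i(y)}$. Every monomial of this specialization also occurs for generic $p$. In particular, $F_\tau\neq0$ and $\dim D(F_\tau)\ge2$.

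### B.1 Proof of Proposition 4.1

We may assume $N>0$. Write $a,b$ for the pairs $(x,a),(x,b)$, and let $W=M_{\sigma_1}\cdots M_{\sigma_{k-1}}\mathbf 1$.

**A preliminary fact.** Treat the $\mu_\omega(y)$ as independent variables. For any sequence of rules, the vector $W$ vanishes on no hypersurface. Indeed, where $W=0$, some $\det M_{\sigma_i}$ vanishes. These determinants are irreducible, so such a hypersurface would contain some $\{\det M_{\sigma_i}=0\}$. That set contains the point with all entries equal to $1$, where $W\ne0$.

**Irreducibility with variable transitions.** Fix a state $y_0$. Take as variables $\zeta_\omega$, of degree $1$, and $\mu_\omega(y)$ for $y\ne y_0$, of degree $N$. Put $\mu_\omega(y_0)=\zeta_\omega^N-\sum_{y\neq y_0}\mu_\omega(y)$. Then
$$f=(\zeta_a^N-\zeta_b^N)\,W(y_0)+\sum_{y\ne y_0}\big(\mu_a(y)-\mu_b(y)\big)\big(W(y)-W(y_0)\big)$$
is homogeneous. It lies in the prime ideal $I$ generated by $\zeta_a-\zeta_b$ and the $\mu_a(y)-\mu_b(y)$.

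Suppose that $f=gh$ with $g\in I$ and $h$ nonconstant, so that $h$ is homogeneous of positive degree. Differentiate in the variables of $a$ and reduce modulo $I$. We find that $h\bmod I$ divides $\zeta_b^{N-1}W(y_0)$ and every $W(y)-W(y_0)$, where $a$ is now replaced by $b$ in $W$. These polynomials are not all zero, so $h\bmod I$ is nonzero and has an irreducible factor.

This factor either divides every $W(y)$ or is a multiple of $\zeta_b$. The first case contradicts the preliminary fact, because the map to the $\mu$ variables is finite. In the second case, all coordinates of $W$ would agree on $\{\zeta_b=0\}$. But take $\mu_\omega=0$ for the pairs at $x$, and $\mu_\omega=\delta_y$ for the pairs at each $y\ne x$. Then $W(x)=0$ and $W(y)=1$. Hence $f$ is irreducible.

**Fixing the transitions.** Inverting the $\zeta_\omega$ gives the ring $\mathbb C[p][\zeta^{\pm1}]$. Since $f$ vanishes at $\zeta=\mathbf 1$, it is not a unit in $\mathbb C(p)[\zeta^{\pm1}]$. It therefore remains irreducible there, and also over $\mathbb Q(p)$.

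Its factors over the algebraic closure of $\mathbb Q(p)$ are thus conjugate, and they all vanish at the rational point $\mathbf 1$. However, $\partial f/\partial\zeta_a(p,\mathbf 1)$ is a nonzero polynomial in $p$, since it equals $N$ when the rows of $a$ and $b$ agree. So there is only one factor. Absolute irreducibility is preserved when we substitute the algebraically independent free coordinates of $p$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.1.** Let $\beta_0\ne0$ be a real root of $F_\tau$. Then $F_\tau$ divides every exponential polynomial with coefficients in $\mathbb K$ and exponents in $\Lambda$ that vanishes at $\beta_0$.

*Proof.* If $\beta_0\Lambda\cap C=0$, then (1) gives $\operatorname{td}(\beta_0,e^{\beta_0\Lambda}/\mathbb K)\ge m$. Otherwise $\beta_0\in\mathbb K$, and $\beta_0\Lambda\cap C$ has dimension one because the rewards are linearly independent over $C$. In both cases, (1) gives $\operatorname{td}(e^{\beta_0\Lambda}/\mathbb K)\ge m-1$.

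The prime ideal of relations of $e^{\beta_0r/N}$ over $\mathbb K$ thus has height at most one. It contains the irreducible $f_\tau(p,\zeta^N)$, which must generate it. ∎

**Lemma B.2.** If $F_\tau(q\beta)=c\,e^{\nu\beta}F_{\tilde\tau}(\beta)$ identically, with $q\in\mathbb Q\setminus\{0\}$, then $\tau$ and $\tilde\tau$ have the same head.

*Proof.* The coefficients of $F_\tau(q\beta)$ and of $e^{\nu\beta}F_{\tilde\tau}(\beta)$ are integer polynomials in $p$. The two families are proportional at a generic $p$, so their $2\times2$ minors vanish identically.

Specialize all transition rows to $\delta_y$. Then $F_\tau$ becomes $(e^{\beta r_{xa}}-e^{\beta r_{xb}})e^{\beta\Sigma_y}\neq0$, where $\Sigma_y=\sum_ir_{y,\sigma_i(y)}$, and similarly for $\tilde\tau$. Comparing exponents gives
$$q\big(\{r_{xa},r_{xb}\}+\Sigma_y\big)=\nu+\{r_{\tilde x\tilde a},r_{\tilde x\tilde b}\}+\tilde\Sigma_y .$$
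Taking differences shows that $q=\pm1$, $x=\tilde x$ and $\{a,b\}=\{\tilde a,\tilde b\}$. Taking midpoints shows that $q\Sigma_y-\tilde\Sigma_y$ does not depend on $y$. It involves only rewards of state $y$, so it is zero. Hence $q=1$ and the levels agree. ∎

**Simple roots.** At a multiple root, Lemma B.1 would make $F_\tau$ divide its derivative. Comparing the largest and smallest exponents shows that the quotient is constant. Then $F_\tau$ would be a single exponential, contrary to (2).

**Independence.** We prove independence over $\mathbb K$. Write $F_i=F_{\tau_i}$. Suppose that $\beta_1,\dots,\beta_{j-1}$ are algebraically independent over $\mathbb K$ and that $\beta_j$ is algebraic over $\mathbb K(\beta_1,\dots,\beta_{j-1})$.

Let $Y=\sum_{i<j}\beta_i\Lambda$ and $\mathbb L=\mathbb K(Y,e^Y)$, so that $\operatorname{ldim}(Y/C)=(j-1)m$. Each $\beta_i$ contributes at most $1$ to the transcendence degree, and each $e^{\beta_i\Lambda}$ contributes at most $m-1$. Inequality (1) therefore forces
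$$\operatorname{td}(\mathbb L/\mathbb K)=(j-1)m,\qquad\operatorname{td}(e^Y/\mathbb K)=(j-1)(m-1).\tag{3}$$

Let $U=\{v\in\Lambda:\beta_jv\in Y+C\}$, and let $U'$ be a complement of $U$ in $\Lambda$. Note that $e^{\beta_jU}\subset\mathbb L$ and that $\beta_j$ is algebraic over $\mathbb L$. Applying (1) to $Y+\beta_j\Lambda$ gives $\operatorname{td}(e^{\beta_jU'}/\mathbb L)=\dim U'$. The numbers $e^{\beta_jv}$, for $v\in U'$, are thus linearly independent over $\mathbb L$.

Group the terms of $F_j$ by the class of their exponent modulo $U$. Each group vanishes at $\beta_j$, so it is divisible by $F_j$ by Lemma B.1. Hence $D(F_j)\subseteq U$, and $U$ contains two independent elements $s_1,s_2$.

Write $\beta_js_l=c_l+\sum_{i<j}\beta_iv_{il}$ with $c_l\in C$ and $v_{il}\in\Lambda$. Eliminating $\beta_j$ gives $c_1s_2=c_2s_1$ and $v_{i1}s_2=v_{i2}s_1$. These are polynomial identities in the rewards, in which $s_1,s_2$ are nonproportional linear forms. So $c_1=0$ and $v_{i1}=q_is_1$ with $q_i\in\mathbb Q$, which means that
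$$\beta_j=\sum_{i<j}q_i\beta_i .$$

Let $N$ be a common denominator of the $q_i$, and put $\zeta^{(i)}=e^{\beta_ir/N}$. By Proposition 4.1, the product of the hypersurfaces $\{f_{\tau_i}(p,\zeta^N)=0\}$, for $i<j$, is irreducible. By (3), $(\zeta^{(i)})_{i<j}$ is a generic point of this product over $\mathbb K$. The relation $f_{\tau_j}\big(p,\prod_i(\zeta^{(i)})^{Nq_i}\big)=0$ therefore holds on the whole product.

Since $\beta_j\neq0$, some $q_i$ is nonzero. Keep this $\zeta^{(i)}$ and replace the others by $\mathbf 1$, which lies on every hypersurface. We obtain $F_j(q_i\beta_i)=0$. By Lemma B.1, $F_i$ divides $F_j(q_i\,\cdot)$, and by Proposition 4.1 the quotient is a unit. Lemma B.2 now contradicts the assumption that the heads are distinct. ∎

### B.3 Proof of Proposition 4.3

Let $\mathbb K'=\mathbb K(\theta')$, so that $\operatorname{td}(\mathbb K'/\mathbb K)\le d'$. The $2d'+1$ roots are algebraically independent over $\mathbb K$. Hence $J=d'+1$ of them, say the first $J$, are algebraically independent over $\mathbb K'$.

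Let $\Lambda'$ be the $\mathbb Q$-span of the rewards of both MDPs, with dimension $m^*$. Put $Y=\sum_{j\le J}\beta_j\Lambda'$. Then $\operatorname{ldim}(Y/C)=Jm^*$.

Suppose that no $F_{\tau_j}$ divides $F'_{\tau'_j}$. The prime ideal of relations of $e^{\beta_j\Lambda'}$ over $\mathbb K'$ then strictly contains the nonzero prime generated by $F_{\tau_j}$. So $\operatorname{td}(e^{\beta_j\Lambda'}/\mathbb K')\le m^*-2$, and
$$\operatorname{td}(Y,e^Y/\mathbb K)\le d'+J+J(m^*-2)=Jm^*-1 .$$
This contradicts (1). ∎

## C Proof of Proposition 4.4

### C.1 The tie equation when one state dominates

Consider a tie settled on a cell, in any MDP. Let $p_a,p_b$ be the two transition rows at $x$. Let $z_y$ and $P_{y\cdot}$ be the variable and the row of the cell's pair at $y$, using action $a$ at $x$. Put
$$t=z_{xa}/z_{xb},\qquad t_y=p_b(y)/p_a(y).$$
For two states with $t_y\ne t_w$, define
$$R_{yw}(t)=s\,\frac{P_{yy}+P_{yw}s}{P_{wy}+P_{ww}s},\qquad s=s(t)=\frac{t\,p_a(y)-p_b(y)}{p_b(w)-t\,p_a(w)}.\tag{4}$$
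The function $R_{yw}$ has a simple zero at $t_y$. Its numerator and denominator are each a product of two polynomials of degree at most one in $t$. A factor that comes from the row $P_{x\cdot}=p_a$ is a nonzero constant.

**Lemma C.1.** Consider positive vectors $z$ with $f_\tau(p,z)=0$.

1. We have $\min_yt_y\le t\le\max_yt_y$. If $z_w/z_y\to0$ for all $w\neq y$, then $t\to t_y$.
2. Suppose that $t_y\neq t_w$, that $\varepsilon=z_w/z_y\to0$, and that $z_u/z_y=O(\varepsilon^\ell)$ for all $u\notin\{y,w\}$. Then $\varepsilon=R_{yw}(t)+O(\varepsilon^\ell)$.

*Proof.* Let $W_i=M_{\sigma_i}\cdots M_{\sigma_{k-1}}\mathbf 1$. The equation says that $t$ is the average of the $t_y$ with weights $p_a(y)W_1(y)$. In particular, $z_{xa}\asymp z_{xb}$. Since the transitions are positive, $W_i(u)/W_i(y)\asymp z_u/z_y$ for all $i\le\ell$. This proves the first claim.

For the second, put $h_i=W_i/W_i(y)$, so that $h_i=\delta_y+O(\varepsilon)$ for $i\le\ell$. Let $M_a,M_b$ be the matrices of the two decision rules of the cell, and let $T_c(h)=M_ch/(M_ch)(y)$. Both maps are $O(\varepsilon)$-Lipschitz on $\{0\le h\le1,\ h(y)=1\}$.

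The tie equation says that $M_ah_1=M_bh_1$. Put $h_0=T_a(h_1)=T_b(h_1)$ and $\Delta_i=\|h_i-h_0\|$. For $1\le i<\ell$, we have $h_i=T_c(h_{i+1})$ for some $c\in\{a,b\}$, so
$$\Delta_i\le O(\varepsilon)\,\|h_{i+1}-h_1\|\le O(\varepsilon)(\Delta_{i+1}+\Delta_1).$$
Iterating from $\Delta_\ell=O(\varepsilon)$ gives $\Delta_1\le O(\varepsilon^\ell)+O(\varepsilon)\Delta_1$. Hence $\Delta_1=O(\varepsilon^\ell)$.

Let $\hat s=h_1(w)$. The coordinates of $h_1$ outside $\{y,w\}$ are $O(\varepsilon^\ell)$, so
$$\hat s=\varepsilon\,\frac{P_{wy}+P_{ww}\hat s}{P_{yy}+P_{yw}\hat s}+O(\varepsilon^\ell),\qquad t=\frac{p_b(y)+p_b(w)\hat s}{p_a(y)+p_a(w)\hat s}+O(\varepsilon^\ell).$$
The second relation gives $\hat s=s(t)+O(\varepsilon^\ell)$. Substituting this in the first proves the claim. ∎

### C.2 Comparing the two models

**Step 1: freeing the variables.** Write $F'_{\tau'}=F_\tau G$. Let $\Lambda'$ be the $\mathbb Q$-span of all rewards and of the exponents of $G$. Let $\mathcal L$ be the real vector space of $\mathbb Q$-linear maps $\lambda:\Lambda'\to\mathbb R$.

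Each $\lambda$ defines a ring homomorphism by $e^{v\beta}\mapsto e^{\lambda(v)}$. So with $z_\omega=e^{\lambda(r_\omega)}$ and $z'_\omega=e^{\lambda(r'_\omega)}$, the equation $f_\tau(p,z)=0$ implies $f_{\tau'}(p',z')=0$. Let $Z\subset\mathcal L$ be the solution set of the first equation.

Consider the linear forms $v_y=\log z_y$ and $\psi=\log t$ on $\mathcal L$, and their analogues $v'_y,\psi'$. In each model, the form $\psi$ and the $n-1$ differences $v_y-v_x$ are linearly independent, by the assumptions on the rewards.

Let $\mathcal L_0=\ker\psi$, and fix $\xi$ with $\psi(\xi)=1$. Note that $f_\tau=z_{xb}\sum_yp_a(y)(t-t_y)W_1(y)$. By the intermediate value theorem, for every $\lambda\in\mathcal L_0$ and $T>0$ there is $\psi_T\in[\log\min_y t_y,\log\max_y t_y]$ such that
$$T\lambda+\psi_T\,\xi\in Z.\tag{5}$$
By Lemma C.1, $\psi'$ is bounded on $Z$. It therefore vanishes on $\mathcal L_0$, and $\psi'=\kappa\psi$ with $\kappa\neq0$. Exchanging the names $a',b'$ if necessary, we assume that $\kappa>0$.

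**Step 2: matching the states.** Let $O_y\subset\mathcal L_0$ be the open cone where $v_y$ is strictly largest, and define $O'_{y'}$ in the same way. In each family the cones are nonempty and have dense union.

If $\lambda\in O_y\cap O'_{y'}$, letting $T\to\infty$ in (5) gives $t'_{y'}=t_y^\kappa$. The $t_y$ are distinct by genericity, so each $O'_{y'}$ meets exactly one $O_y$. This defines a surjection $\mathcal X'\to\mathcal X$, which is a bijection because $n'\le n$. We use it to identify the two state spaces.

Now $O_y$ and $O'_y$ have the same closure. The common wall of $O_y$ and $O_w$ spans both hyperplanes $\{v_y=v_w\}$ and $\{v'_y=v'_w\}$ of $\mathcal L_0$. Hence, on $\mathcal L$,
$$v'_w-v'_y=c_{yw}(v_w-v_y)+q_{yw}\,\psi,\qquad c_{yw}>0.\tag{6}$$

**Step 3: an exact identity.** Fix $y\ne w$. Choose $\lambda\in\mathcal L_0$ with $v_y=0$ and $v_w=-1$. Take the other $v_u$ so negative that the second part of Lemma C.1 applies to both models along (5). This is possible by (6).

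We have $\varepsilon\asymp e^{-T}$ and $\varepsilon'\asymp e^{-c_{yw}T}$. Both are of order $|\psi_T-\log t_y|$, because the zeros of $R_{yw}$ and $R'_{yw}$ are simple. So $c_{yw}=1$ and $\varepsilon'=e^{q_{yw}\psi_T}\varepsilon$. Consequently the function
$$e^{q_{yw}\psi}R_{yw}(e^\psi)-R'_{yw}(e^{\kappa\psi})\tag{7}$$
of the scalar $\psi$ vanishes to order at least $\ell=18$ at $\log t_y$.

After clearing denominators, (7) is an exponential polynomial with at most $9+9=18$ terms. By the Vandermonde determinant, it is identically zero.

**Step 4: the rewards.** Apart from $t_y$ and $t_w$, the zeros and poles of $R_{yw}$ in $\mathbb C^*$ come from the rows $u\in\{y,w\}\setminus\{x\}$. Each is a nonconstant Möbius function of $P_{uy}/P_{uw}$, which is transcendental over the other rows. So $R_{yw}$ has three or four zeros and poles in $\mathbb C^*$, with distinct moduli. It has two zeros unless $y=x$.

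View (7) as a function of $\psi\in\mathbb C$. The zeros and poles of its first term form at least three progressions of step $2\pi i$, on distinct vertical lines. Those of its second term form at most four progressions of step $2\pi i/\kappa$. Some line carries exactly one of the latter, so $\kappa=1$. Thus
$$t^{q_{yw}}R_{yw}(t)=R'_{yw}(t).$$

Take $y=x'$, the state with two actions in $S'$. Then $R'_{yw}$ has at most one zero in $\mathbb C^*$, so $x'=x$. For all $y\neq w$, the numerator and denominator of $R'_{yw}$ now have degrees at most those of $R_{yw}$, and they must vanish at the same nonzero points. Hence $R'_{yw}/R_{yw}$ is constant, which gives $q_{yw}=0$ and $R'_{yw}=R_{yw}$.

Evaluate (6) and $\psi'=\psi$ at the inclusion $\lambda:\Lambda'\to\mathbb R$. This shows that the rewards on the two cells differ by a constant.

**Step 5: the transitions.** Since $t'_y=t_y$, we can define
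$$g_y=\frac{p'_a(y)}{p_a(y)}=\frac{p'_b(y)}{p_b(y)},\qquad\tilde P_{yw}=\frac{g_yP'_{yw}}{g_w}.$$
In (4) we have $s'=(g_y/g_w)s$. The identity $R'_{yw}=R_{yw}$ therefore reads
$$\frac{\tilde P_{yy}+\tilde P_{yw}s}{\tilde P_{wy}+\tilde P_{ww}s}=\frac{P_{yy}+P_{yw}s}{P_{wy}+P_{ww}s}.$$
The right side is nonconstant by genericity, so the two $2\times2$ blocks are proportional. Their diagonal entries force the same factor for all blocks, and $\tilde P=\alpha P$ for some $\alpha>0$.

Since $P'$ is stochastic, $\alpha Pg=\tilde Pg=g$. A positive eigenvector of the positive stochastic matrix $P$ is constant, so $g$ is constant and $\alpha=1$. Finally, $g=\mathbf 1$ because $p_a$ and $p'_a$ both sum to one. Hence $P'=P$ and $p'_b=p_b$. ∎

## D Proofs for Section 3

### D.1 Proof of Proposition 3.2

Each level has finitely many breakpoints, and different levels share none by Theorem 4.2. By Lemma A.1, a level has a breakpoint exactly when some non-greedy pair is optimal at that level for some $\beta$. This proves the equivalence.

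If $A_0$ vanished on all greedy pairs, the greedy policy would satisfy the average-reward optimality equation. If that policy is not optimal, some greedy pair therefore has $A_\beta>0$ for a $\beta<0$ near zero. This pair is suboptimal at $(k,\beta)$ for all large $k$, so every large level has a breakpoint. ∎

### D.2 Assembling the cells

By Lemma A.1, every breakpoint of a generic MDP with level at least $k_0+\ell$ is settled. Call a cell *frequent* if infinitely many breakpoints are settled on it. All but finitely many breakpoints are settled on frequent cells.

**Lemma D.1.** In a generic MDP that is not myopic, the union of the frequent cells is the core. Any two frequent cells are joined by a chain of frequent cells in which consecutive ones intersect.

*Proof.* The pairs of a frequent cell are persistent by definition. Now take a large level $k$ that has breakpoints, and list them in increasing order. Between two consecutive ones, the optimal rule at level $k$ is constant, so it belongs to both of their cells. The first cell contains the greedy rule.

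These cells thus form a chain that starts from the greedy rule and covers all pairs that are ever optimal at level $k$. Every frequent cell and every persistent pair occurs in such a chain. ∎

**Lemma D.2.** Let $\mathcal M$ be generic. Two isomorphisms from intersecting cells of $\mathcal M'$ onto cells of $\mathcal M$ agree on the states, on the common pairs and on the reward shift.

*Proof.* Let $\omega$ be a common pair. The entries of $p$ are distinct, so the number $p'(y|\omega)$ determines the images of both $y$ and $\omega$. The reward of $\omega$ then determines the shift. ∎

### D.3 Proof of Theorem 3.3

For the first part, assume by symmetry that $n'\le n$. Among infinitely many common breakpoints, infinitely many are settled on one cell $S$ of $\mathcal M$ and on one cell $S'$ of $\mathcal M'$. Choose $2d'+1$ of them with distinct levels in $\mathcal M$. Propositions 4.3 and 4.4 show that $n'=n$ and that $S'$ is isomorphic to $S$.

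For the second part, $\mathcal M'$ is not myopic, by Proposition 3.2. Apply the same argument to the breakpoints settled on any given frequent cell of either model. Every frequent cell of one model is then isomorphic to a frequent cell of the other.

By Lemmas D.1 and D.2, these isomorphisms combine into a surjection $\mathcal P'\to\mathcal P$, with a single bijection of states and a single reward shift. It is injective because the rows of $p'$ are distinct. ∎

### D.4 Proof of Theorem 3.4

Let $\beta_j$ be the given breakpoints and $\tau_j$ their ties. The two fronts agree, so in $\mathcal M'$ too the rules of $\tau_j$ are optimal near $\beta_j$. Both of its initial actions are optimal at $\beta_j$, and exactly one is optimal at nearby values. Hence $F'_{\tau_j}(\beta_j)=0$ and $F'_{\tau_j}\ne0$.

By Proposition 4.3, $F_\tau$ divides $F'_\tau$ for one of these ties. Let $\iota$ be the $\mathbb Q$-linear map $r_\omega\mapsto r'_\omega$. By (2),
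$$D(F_\tau)\subseteq D(F'_\tau)\subseteq\iota\big(D(F_\tau)\big).$$
Comparing dimensions shows that $\iota$ is injective on $D(F_\tau)$. This space contains all differences of rewards on $S$, so the rewards of $\mathcal M'$ on $S$ are affinely independent over $\mathbb Q$. Proposition 4.4 now proves the first part.

For the second part, choose $H_0$ so that each frequent cell carries settled breakpoints of $2d+1$ different levels at most $H_0$. By Lemmas D.1 and D.2, the resulting isomorphisms combine into a surjection $\mathcal P\to\mathcal P$. It is a bijection because $\mathcal P$ is finite. ∎

### D.5 Proof of Corollary 3.5

Take the breakpoints used for the second part of Theorem 3.4. They are simple roots, and all other action comparisons that decide optimality up to level $H_0$ are strict. By the implicit function theorem, they extend to breakpoints of nearby MDPs and define an analytic map $\Phi$ near $\theta$.

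Suppose that $\theta'$ is close to $\theta$ and that $\Phi(\theta')=\Phi(\theta)$. Then $F'_{\tau_j}(\beta_j)=0$ and $F'_{\tau_j}\neq0$, which is all that the proof of Theorem 3.4 uses. The resulting isomorphism is the identity, since $p'$ is close to $p$ and the entries of $p$ are distinct. So the parameters of the core, modulo the reward shift, are constant on the local fiber of $\Phi$ through $\theta$.

By (G3) and the constant rank theorem, every nearby $\theta'$ lies within distance $O(\|\Phi(\theta')-\Phi(\theta)\|)$ of that fiber. The bound follows. ∎
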